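\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CI}{\mathit{CI}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{How many reference values does the Heuristic Rating Estimation approach need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Heuristic Rating Estimation \emph{(HRE)} approach derives a ranking from pairwise comparisons and the values of several reference concepts. Its arithmetic variant leads to a linear system that may have no positive solution. The known existence conditions test a reference set fixed beforehand. They do not tell how many references are needed when one may decide, after seeing the comparisons, which concepts to measure.

Let $\lambda$ be the principal eigenvalue of a complete reciprocal $n\times n$ matrix, and let $r^*=n(1-n/\lambda)$. It is proven that for every integer $r$ with $r^*<r<n$, some $r$ references yield a unique positive solution. If their values agree with the principal eigenvector, the other values exceed it on average by a factor of at most $r/(r-r^*)$. For $n\ge4$ and $\lambda\le3n/2$ the number of references is optimal to within one. For each fixed value of Saaty's index $\CI$, the share of references needed in the worst case tends to $\CI/(1+\CI)$ as $n$ grows. The upper bound extends to incomplete matrices with any connected comparison graph. For vertex-transitive graphs of degree $d\ge3$, under a bound on $\lambda-n$ not exceeding $d$, the worst case is determined up to absolute constants.
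\end{abstract}

\section{Introduction}

Pairwise comparisons \emph{(PC)} were used in voting \cite{Colomer} and in psychophysics \cite{Thurstone} long before Saaty \cite{Saaty} made them a common tool of decision analysis. In his method the principal eigenvector of the \emph{PC} matrix gives the ranking, and the principal eigenvalue $\lambda$ measures inconsistency. The Heuristic Rating Estimation \emph{(HRE)} approach \cite{HRE} adds reference concepts, whose values are known, and estimates every other concept by averaging its comparisons. With the geometric mean a solution always exists \cite{Geo}. With the arithmetic mean, considered here, a positive solution may fail to exist. Ku\l{}akowski \cite{Notes} proved that it exists when Koczkodaj's index \cite{Kocz} lies below a bound that grows with the number of references. The approach was later extended to incomplete matrices \cite{Incomplete}. Recently Szybowski, Ku\l{}akowski and Mazurek \cite{Sufficient} gave optimal thresholds for the consistency index of the submatrix formed by the unknown concepts.

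In all these results the reference set is prescribed. A reference value, however, comes from a measurement, a market test or a valuation, and the decision maker can often choose where to spend that effort. The trade-off found in \cite{Notes} then raises a different question: given the comparisons, how many concepts have to be measured? A condition on the unknown submatrix does not show that a large submatrix satisfying it exists.

As will be shown, the worst case is governed by Saaty's eigenvalue. For a complete matrix
\[
\lfloor n(1-n/\lambda)\rfloor+1
\]
suitably chosen references always suffice, with no restriction on individual entries or triads. Theorem~\ref{main} proves this, extends it to every connected comparison graph, and bounds the mean deviation of the solution from the eigenvector. Theorem~\ref{sharp} shows that for complete matrices with $n\ge4$ and $\lambda\le3n/2$ at most one reference can be saved in the worst case. Section~\ref{sparse} gives a variational formula for the least number of references, and uses it to find the worst-case order on vertex-transitive graphs of degree at least three when $\lambda-n$ is bounded by a number not exceeding the degree.

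The main tool, Lemma~\ref{select}, is a matrix inequality of Tur\'an type. Its closest predecessors are Lov\'asz's decomposition of graphs \cite{Lovasz}, the paving of non-negative matrices \cite{BHKW}, and the estimates of Caro and Hansberg \cite{CH} and of Kogan \cite{Kogan} for induced subgraphs of bounded degree. The exchange argument follows Lov\'asz's idea. It is applied here after a doubly stochastic scaling \cite{Sinkhorn,MO}, which gives control of the size of the selected set and of a whole quadratic form. Related selection problems for symmetric matrices and grounded Laplacians are studied in \cite{Clark,PS}.

\section{Preliminaries}

Throughout, $n\ge3$, $N=\{1,\ldots,n\}$, $\one$ is a vector of ones and $J=\one\one^T$. For a matrix $X$, let $X_U$ be its principal submatrix on $U\subseteq N$, let $\rho(X)$ be its spectral radius, and let $\sym X=(X+X^T)/2$. The symbols $\ge$ and $>$ are understood entrywise, whilst $\succeq$ and $\succ$ refer to quadratic forms.

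\subsection{Pairwise comparisons method}

The compared pairs of the concepts $c_1,\ldots,c_n$ form the edges of a simple graph $\Gamma=(N,E)$, which is assumed to be connected. A \emph{PC} matrix $M$ assigns to each edge $ij$ positive numbers $m_{ij}$ and $m_{ji}=1/m_{ij}$, and has $m_{ii}=1$. It is \emph{complete} if all pairs are compared. Let $d_i$ be the degree of $i$. Define the $n\times n$ matrix $A$ by
\[
a_{ii}=d_i,\qquad a_{ij}=-m_{ij}\ \text{ for } ij\in E,\qquad a_{ij}=0\ \text{ otherwise.}
\]
Then $nI-A$ is Harker's matrix \cite{Harker}, equal to $M$ in the complete case. It is non-negative and irreducible. Let $\lambda$ be its principal eigenvalue and $w>0$ the corresponding eigenvector, and put
\[
h=\lambda-n,\qquad \CI=\frac{h}{n-1}.
\]
The number $\CI$ is the consistency index of Saaty and Harker.

Let $L$ be the Laplacian of $\Gamma$, with eigenvalues $0=\ell_1<\ell_2\le\ldots\le\ell_n$. The number $\ell_2$ is the algebraic connectivity \cite{Fiedler}. It equals $n$ for the complete graph, and in general
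\begin{equation}\label{fiedler}
L\succeq\ell_2\,(I-J/n).
\end{equation}

It is convenient to rescale $A$ to $\widehat A=\diag(w)^{-1}A\diag(w)$, so that $\widehat A\one=-h\one$. Write $e_{ij}=m_{ij}w_j/w_i$. Let $H$ have the entry $\frac12(e_{ij}+1/e_{ij})-1$ for $ij\in E$, and zeros elsewhere. Then $H$ is symmetric with zero diagonal, and
\begin{equation}\label{split}
\sym\widehat A=L-H,\qquad H\ge0,\qquad \one^TH\one=nh .
\end{equation}
The last equality follows from $L\one=0$ and $\widehat A\one=-h\one$. In particular $h\ge0$.

\subsection{Heuristic Rating Estimation approach}

Let $K$ be a non-empty proper subset of $N$, called the reference set, and let $U=N\setminus K$, $r=|K|$ and $k=|U|$. Positive values $\mu_j$ are given for $j\in K$. The arithmetic \emph{HRE} approach \cite{HRE,Incomplete} requires that
\begin{equation}\label{hre}
\mu_i=\frac1{d_i}\sum_{j:\,ij\in E}m_{ij}\mu_j\qquad\text{for } i\in U.
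\end{equation}
This is the linear system $A_U\mu_U=b$, where $b_i=\sum_{j\in K,\,ij\in E}m_{ij}\mu_j$. Comparisons between two references do not enter it.

\begin{definition}
The set $K$ is \emph{feasible} if (\ref{hre}) has exactly one solution, and this solution is strictly positive, for all positive reference values. The least size of a feasible set is denoted by $R(M)$.
\end{definition}

Every set of size $n-1$ is feasible, so $1\le R(M)\le n-1$.

\subsection{M-matrices}

A \emph{Z-matrix} is a real square matrix with non-positive entries off the diagonal. It is a \emph{nonsingular M-matrix} if it equals $sI-B$ with $B\ge0$ and $s>\rho(B)$. The following characterisations can be found in \cite{Plemmons}.

\begin{theorem}\label{plem}
A Z-matrix $X$ is a nonsingular M-matrix if and only if any one of the following holds:
\begin{enumerate}
\item $X^{-1}$ exists and $X^{-1}\ge0$;
\item $\sym(\Delta^{-1}X\Delta)\succ0$ for some positive diagonal matrix $\Delta$;
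\item all principal minors of $X$ are positive.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{feas}
The set $K$ is feasible if and only if $A_U$ is a nonsingular M-matrix. If it is not feasible, then (\ref{hre}) has no positive solution for any positive reference values.
\end{lemma}

\begin{proof}
If $A_U$ is a nonsingular M-matrix, the only solution is $A_U^{-1}b\ge0$. By (\ref{hre}), a zero value forces zero values at all its neighbours. By connectivity some reference would then have the value zero, which is excluded.

Conversely, let $\mu$ be a positive solution for some positive reference values. The matrix $A_U$ is block diagonal, with one block for each component $S$ of the graph induced by $U$. Write $A_S=sI-B$ with $B\ge0$ irreducible, and let $u>0$ be a left Perron vector of $B$. Since $S$ has a neighbour in $K$, we get $(s-\rho(B))\,u^T\mu_S=u^Tb_S>0$. Hence $s>\rho(B)$. \qed
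\end{proof}

By Theorem~\ref{plem}(3), adding references preserves feasibility. If $K$ is feasible and $\mu_j=w_j$ on $K$, then substituting into (\ref{hre}) and using $\widehat A\one=-h\one$ shows that the solution is
\begin{equation}\label{solution}
\mu_i=w_i(1+h\xi_i)\quad(i\in U),\qquad\text{where}\quad \xi=(\widehat A_U)^{-1}\one\ge0 .
\end{equation}

\section{Inconsistency based bound for the number of references}

By (\ref{split}), inconsistency enters $\sym\widehat A$ through a non-negative matrix $H$ whose mean row sum is $h$. Individual entries of $H$ may be very large. The next lemma shows that on a suitable set of indices such a matrix does no more harm than a constant matrix with the same sum.

\begin{lemma}\label{select}
Let $G=[g_{ij}]\ge0$ be a symmetric $n\times n$ matrix with zero diagonal, and let $g=\one^TG\one/n$. Let $k$ be an integer with $1\le k<n$ and
\[
\eta:=\frac nk-g>1 .
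\]
Then there is a set $U\subset N$ of size $k$ such that
\[
I-G_U\succ0\qquad\text{and}\qquad I-G_U\succeq\frac{\eta}{n}\,J .
\]
\end{lemma}

\begin{proof}
\emph{Scaling.} Put $B=\eta I+G$ and consider, for $v>0$, the function
\[
f(v)=\tfrac12v^TBv-\sum_i\ln v_i .
\]
Since $f(v)\ge\sum_i(\eta v_i^2/2-\ln v_i)$, it attains its minimum at some $v>0$. There $v_i(Bv)_i=1$ for all $i$. With $y_i=v_i^2$ and $s_{ij}=v_ig_{ij}v_j$ this reads
\begin{equation}\label{stoch}
\eta y_i+\sum_{j\in N}s_{ij}=1\qquad(i\in N).
\end{equation}
In particular $v^TBv=n$. The constant vector $v'=\sqrt{k/n}\,\one$ also satisfies $v'^TBv'=k(\eta+g)=n$. Hence $f(v)\le f(v')$ gives $\prod_iy_i\ge(k/n)^n$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{mass}
\sum_{i\in N}y_i\ge k .
\end{equation}

\emph{Exchange.} Among the sets of size $k$, choose $U$ maximising
\[
\Psi(U)=\sum_{i\in U}y_i-\frac12\sum_{i,j\in U}s_{ij}.
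\]
For every $i\in N$ put $\beta_i=y_i-\sum_{j\in U}s_{ij}$, and let $\beta=\min_{i\in U}\beta_i$. Replacing $i\in U$ by $j\notin U$ changes $\Psi$ by $\beta_j-\beta_i+s_{ij}$, which cannot be positive. Thus $\beta_j\le\beta$ for all $j\notin U$. On the other hand, the symmetry of $s_{ij}$ together with (\ref{stoch}) and (\ref{mass}) gives
\[
\sum_{i\in N}\beta_i=\sum_{i\in N}y_i-\sum_{j\in U}(1-\eta y_j)\ge\eta\sum_{j\in U}y_j .
\]
Combining these two facts we obtain
\begin{equation}\label{key}
\sum_{i\in U}(\eta y_i-\beta_i)\le(n-k)\beta .
\end{equation}
Every term on the left is positive, because $\beta_i\le y_i$ and $\eta>1$. Hence $\beta>0$. Dividing the $i$-th term by $\beta_i\ge\beta$ yields $\sum_{i\in U}(\eta y_i/\beta_i-1)\le n-k$, that is
\begin{equation}\label{harm}
\sum_{i\in U}\frac{y_i}{\beta_i}\le\frac n\eta .
\end{equation}

\emph{The quadratic form.} Let $x\in\mathbb R^U$. From $2x_ix_j\le x_i^2v_j/v_i+x_j^2v_i/v_j$ it follows that
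\[
x^TG_Ux\le\sum_{i\in U}x_i^2\sum_{j\in U}\frac{s_{ij}}{y_i}=\sum_{i\in U}\Bigl(1-\frac{\beta_i}{y_i}\Bigr)x_i^2 .
\]
Therefore, by the Cauchy--Schwarz inequality and (\ref{harm}),
\[
x^T(I-G_U)x\ge\sum_{i\in U}\frac{\beta_i}{y_i}\,x_i^2\ge\frac\eta n\Bigl(\sum_{i\in U}x_i\Bigr)^2 .
\]
The middle expression is positive for $x\ne0$, so both assertions hold. \qed
\end{proof}

When $G$ is the adjacency matrix of a graph, $I-G_U\succ0$ means that $U$ is independent. Up to rounding, the lemma thus contains Tur\'an's bound $n/(1+g)$ for the independence number.

\begin{theorem}\label{main}
Let $M$ be a PC matrix with a connected comparison graph, and let
\begin{equation}\label{rstar}
r^*=\frac{nh}{\ell_2+h},\qquad\text{so that}\quad r^*=n\Bigl(1-\frac n\lambda\Bigr)\ \text{ if $M$ is complete.}
\end{equation}
For every integer $r$ with $r^*<r<n$ there is a feasible set $K$ of size $r$ with the following property. Whenever the reference values satisfy $0<p\le\mu_j/w_j\le q$ for all $j\in K$, the solution of (\ref{hre}) satisfies
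\begin{equation}\label{error}
\min_{i\in U}\frac{\mu_i}{w_i}\ge p\qquad\text{and}\qquad\frac1{k}\sum_{i\in U}\frac{\mu_i}{w_i}\le q\,\frac{r}{r-r^*}.
\end{equation}
In particular, $R(M)\le\lfloor r^*\rfloor+1$.
\end{theorem}

\begin{proof}
Let $G=H/\ell_2$ and $k=n-r$. By (\ref{split}) we have $g=h/\ell_2$, so
\[
\eta-1=\frac rk-\frac h{\ell_2}=\frac{(\ell_2+h)(r-r^*)}{\ell_2k}>0 .
\]
Take $U$ from Lemma~\ref{select} and put $K=N\setminus U$. That lemma gives $J/n\preceq(I-G_U)/\eta$. Together with (\ref{fiedler}) and (\ref{split}), this yields
\[
\sym\widehat A_U\succeq\ell_2\,(I-G_U-J/n)\succeq\ell_2\,\frac{\eta-1}{\eta}\,(I-G_U)\succ0 .
\]
Hence $K$ is feasible, by Theorem~\ref{plem}(2) and Lemma~\ref{feas}. Using Lemma~\ref{select} once more,
\[
\sym\widehat A_U\succeq\frac{\ell_2(\eta-1)}{n}\,J=\frac{(\ell_2+h)(r-r^*)}{nk}\,J .
\]
For the vector $\xi$ in (\ref{solution}) we get
\[
\one^T\xi=\xi^T\widehat A_U\xi\ge\frac{(\ell_2+h)(r-r^*)}{nk}\,(\one^T\xi)^2 ,
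\]
and consequently $h\,\one^T\xi/k\le r^*/(r-r^*)$. By (\ref{solution}) this proves (\ref{error}) when $p=q=1$.

The solution $A_U^{-1}b$ is a linear function of the reference values with non-negative coefficients. In general it therefore lies between $p$ and $q$ times the solution (\ref{solution}), and (\ref{error}) follows. For the last assertion take $r=\lfloor r^*\rfloor+1$ if this is less than $n$, and otherwise use $R(M)\le n-1$. \qed
\end{proof}

For complete matrices $r^*/n\le\CI/(1+\CI)$. Thus $\CI\le0.1$ guarantees that $\lfloor n/11\rfloor+1$ references are enough, and a single one suffices for $n\le11$. Taking $r\ge2r^*$ makes the factor $r/(r-r^*)$ at most $2$. Further values are listed in Table~\ref{tab}.

\begin{table}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$R(M)\le$ & $\ \CI=0.05\ $ & $\ \CI=0.1\ $ & $\ \CI=0.2\ $ & $\ \CI=0.5\ $\\ \hline
$n=5$ & 1 & 1 & 1 & 2\\ \hline
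$n=10$ & 1 & 1 & 2 & 4\\ \hline
$n=20$ & 1 & 2 & 4 & 7\\ \hline
$n=50$ & 3 & 5 & 9 & 17\\ \hline
$\ n=100\ $ & 5 & 10 & 17 & 34\\ \hline
\end{tabular}
\medskip
\caption{The number of references that suffices for a complete matrix. By Corollary~\ref{worst} below, no entry can be lowered by more than one.}\label{tab}
\end{table}

\begin{remark}
The freedom to choose $K$ is essential. Let $n\ge4$ and $m_{12}=m_{23}=m_{31}=n$, and let all other pairs be judged equal. Then $\lambda$ is the larger eigenvalue of
\[
\begin{bmatrix}n+1+1/n&\ n-3\\ 3&\ n-3\end{bmatrix},
\]
so $\lambda=n+O(\sqrt n)$ and $\CI\to0$. Nevertheless the $n-3$ references $4,\ldots,n$ are not feasible, because the remaining submatrix of $M$ has spectral radius $n+1+1/n>n$.
\end{remark}

\begin{remark}
If $r>r^*+\frac12$, a feasible set can be found without maximising $\Psi$ exactly. Run the proof of Lemma~\ref{select} with $\eta=n/(k+\frac12)-g>1$. The right side of (\ref{mass}) then becomes $k+\frac12$. Start from any set of size $k$, and make exchanges as long as one of them raises $\Psi$ by more than $1/(2n)$. At the end $\beta_j\le\beta+1/(2n)$ for $j\notin U$, and the surplus $\frac12$ absorbs these errors, so (\ref{key}) still holds. Since $-n/2\le\Psi\le n$, at most $3n^2$ exchanges are needed once the scaling $v$ is known.
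\end{remark}

\section{Optimality of the bound for complete matrices}

Both the threshold and the factor in Theorem~\ref{main} are nearly attained by a single family of matrices. This family was considered by Koczkodaj and Szwarc \cite{KS}. Its useful feature here is that all choices of $r$ references leave the same submatrix.

\begin{theorem}\label{sharp}
Let $n\ge4$ and $\lambda>n$, and let $r^*=n(1-n/\lambda)$. Put $\varepsilon=1$ if $\lambda\le3n/2$, and $\varepsilon=3\ln(5\lambda/n)$ otherwise. There is a complete PC matrix with principal eigenvalue $\lambda$ for which every feasible set $K$ has size $r>r^*-\varepsilon$. Moreover, for every such set, the solution with $\mu_j=w_j$ on $K$ satisfies
\[
\frac1k\sum_{i\in U}\frac{\mu_i}{w_i}\ge\frac{r}{r-r^*+\varepsilon}.
\]
\end{theorem}

\begin{proof}
For $t>0$ let $m_{ij}=e^t$ whenever $i<j$. Each principal submatrix of order $k$ has the same form. Number its indices $1,\ldots,k$ and rescale it by the vector $(e^{-2ti/k})_{i\le k}$. The result is a circulant matrix $C$ with first row $1,e^{t(1-2/k)},\ldots,e^{t(1-2(k-1)/k)}$. Its spectral radius is its common row and column sum
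\begin{equation}\label{Lambda}
\Lambda_k=1+\sum_{l=1}^{k-1}e^{t(1-2l/k)}=1+\sum_{l=1}^{k-1}\cosh\bigl(t(1-2l/k)\bigr)=1+\sinh t\,\coth\frac tk-\cosh t .
\end{equation}
As $t$ runs from $0$ to $\infty$, $\Lambda_n$ increases from $n$ to $\infty$. Fix $t$ with $\Lambda_n=\lambda$.

Put $s=\sinh t/t$. The function $\varphi(z)=\coth z-1/z$ is positive and increasing for $z>0$, and
\[
\Lambda_k=ks-(\cosh t-1)+\varphi(t/k)\sinh t .
\]
Therefore
\begin{equation}\label{two}
\lambda-\Lambda_k\le(n-k)s\qquad\text{and}\qquad ns-\lambda\le\cosh t-1 .
\end{equation}

Let $K$ be feasible and put $r_0=h/s$. Since $A_U=nI-M_U$, Lemma~\ref{feas} and (\ref{two}) give
\[
0<n-\Lambda_k\le rs-h=s(r-r_0).
\]
Thus $r>r_0$. The matrix $F=(nI-C)^{-1}$ is non-negative, and all its row and column sums equal $1/(n-\Lambda_k)$. The inverse of $\widehat A_U$ has the entries $F_{ij}\delta_j/\delta_i$ for some positive numbers $\delta_i$. Using $z\ge1+\ln z$ we obtain
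\[
\one^T\xi=\sum_{i,j}F_{ij}\frac{\delta_j}{\delta_i}\ge\sum_{i,j}F_{ij}(1+\ln\delta_j-\ln\delta_i)=\frac{k}{n-\Lambda_k}\ge\frac{k}{s(r-r_0)} .
\]
By (\ref{solution}), the mean of $\mu_i/w_i$ over $U$ is at least $r/(r-r_0)$.

It remains to show that $r^*-r_0<\varepsilon$. By (\ref{two}),
\[
r^*-r_0=\frac h\lambda\cdot\frac{ns-\lambda}{s}\le\frac h\lambda\,t\tanh\frac t2<\frac h\lambda\,t .
\]
The first sum in (\ref{Lambda}), taken for $k=n$, has $\lfloor n/3\rfloor\ge n/5$ terms with $l\le n/3$, each of them at least $e^{t/3}$. Hence $t\le3\ln(5\lambda/n)$, which settles the case $\lambda>3n/2$. The second sum and $\cosh z\ge1+z^2/2$ give, for $n\ge4$,
\[
h\ge\frac{t^2}{2}\cdot\frac{(n-1)(n-2)}{3n}\ge\frac{nt^2}{16}.
\]
If $\lambda\le3n/2$, then $t^2\le8$ and $h/\lambda\le1/3$, so $ht/\lambda<1$. \qed
\end{proof}

Theorems~\ref{main} and \ref{sharp} together give the following.

\begin{corollary}\label{worst}
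For $n\ge4$ and $n<\lambda\le3n/2$, the largest value of $R(M)$ over complete matrices with principal eigenvalue $\lambda$ is $\lfloor r^*\rfloor$ or $\lfloor r^*\rfloor+1$. For every fixed $c>0$, its largest value over complete matrices with $\CI=c$ is
\[
\frac{c}{1+c}\,n+O(1)\qquad\text{as } n\to\infty .
\]
\end{corollary}

\section{Sparse sets of comparisons}\label{sparse}

For incomplete matrices the quality of Theorem~\ref{main} depends on the graph. It will turn out to be asymptotically exact on good regular expanders of large degree. On grids and other weakly connected graphs the whole Laplacian spectrum matters, and a second tool is needed. It replaces the choice of references by a continuous problem. The quantity minimised resembles the barrier function of \cite{BSS}.

\begin{theorem}\label{trace}
For every PC matrix with a connected comparison graph,
\[
R(M)=\inf_Z\ \tr\bigl[Z(A+Z)^{-1}\bigr],
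\]
where $Z$ ranges over the non-negative diagonal matrices for which $A+Z$ is a nonsingular M-matrix.
\end{theorem}

\begin{proof}
Let $K$ be feasible, and let $Z$ have the entry $z$ on $K$ and $0$ on $U$. The Schur complement of $A_U$ in $A+Z$ is $zI+Y$, where $Y$ is a Z-matrix of order $|K|$ independent of $z$. For large $z$ its inverse is non-negative, and by block inversion so is $(A+Z)^{-1}$. The trace equals $z\tr(zI+Y)^{-1}$, which tends to $|K|$. Hence the infimum is at most $R(M)$.

For the converse we prove the following claim. Let $X$ be any Z-matrix and $Z=\diag(z_i)\ge0$, and suppose that $X+Z$ is a nonsingular M-matrix. Then deleting at most $\tau=\tr[Z(X+Z)^{-1}]$ indices turns $X$ into a nonsingular M-matrix, possibly an empty one.

We use induction on the number of non-zero $z_i$. For $Z=0$ there is nothing to delete. Otherwise let $z_1>0$ and write
\[
X+Z=\begin{bmatrix}x_{11}+z_1&\ -p^T\\-q&\ F\end{bmatrix},\qquad \gamma=x_{11}-p^TF^{-1}q .
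\]
Here $p,q\ge0$. By Theorem~\ref{plem}, $F$ is a nonsingular M-matrix and $\gamma+z_1>0$. Block inversion gives
\[
\tau=\tau'+\frac{z_1+\kappa}{z_1+\gamma},\qquad \tau'=\sum_{i>1}z_i(F^{-1})_{ii},\qquad\kappa=\sum_{i>1}z_i\,(F^{-1}q)_i\,(p^TF^{-1})_i\ge0 .
\]
If $\kappa\ge\gamma$, then $\tau'\le\tau-1$. Delete the index $1$ and apply the induction hypothesis to $F$. If $\kappa<\gamma$, then $\gamma>0$, so the matrix obtained by setting $z_1=0$ still has a non-negative inverse. The new trace is $\tau'+\kappa/\gamma\le\tau$, and the induction hypothesis applies again.

Now take $X=A$. Since $Aw=-hw$ with $h\ge0$, the matrix $A$ itself is not a nonsingular M-matrix, so some index is deleted. If all are deleted, then $\tau\ge n>R(M)$. Otherwise the deleted set is feasible by Lemma~\ref{feas}. In both cases $R(M)\le\tau$. \qed
\end{proof}

The lower bounds will use comparisons whose errors have random signs. Fix an orientation of the edges. For $S\subseteq N$ let $E(S)$ be the set of edges inside $S$. Let $\Pi_S$ be the orthogonal projection of $\mathbb R^E$ onto the space of vectors that vanish outside $E(S)$ and have the form $(\phi_j-\phi_i)_{ij}$ on $E(S)$. Its rank is at most $n$.

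\begin{lemma}\label{signs}
For every non-empty family $\mathcal F$ of subsets of $N$ and every $0<\theta<\frac12$ there is $\sigma\in\{-1,1\}^E$ such that
\[
\|\Pi_S\sigma\|^2\le\frac1\theta\Bigl(\ln|\mathcal F|-\frac n2\ln(1-2\theta)\Bigr)\qquad\text{for all } S\in\mathcal F .
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be uniformly random and let $\zeta$ be an independent standard Gaussian vector. Using $\cosh z\le e^{z^2/2}$ we get
\[
\mathbb E\,e^{\theta\|\Pi_S\sigma\|^2}=\mathbb E\,e^{\sqrt{2\theta}\,\langle\Pi_S\zeta,\sigma\rangle}\le\mathbb E\,e^{\theta\|\Pi_S\zeta\|^2}\le(1-2\theta)^{-n/2}.
\]
Hence some $\sigma$ satisfies $\sum_{S\in\mathcal F}e^{\theta\|\Pi_S\sigma\|^2}\le|\mathcal F|(1-2\theta)^{-n/2}$. \qed
\end{proof}

For $x>0$ let $R_\Gamma(x)$ be the largest value of $R(M)$ over the \emph{PC} matrices with graph $\Gamma$ and $h\le x$, and put
\[
D(x)=\sum_{i=1}^n\frac{x}{x+\ell_i}.
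\]

\begin{theorem}\label{regular}
Let $\Gamma$ be connected and regular of degree $d\ge3$, and let $0<x\le d$.
\begin{enumerate}
\item[(a)] It holds that
\[
\frac{d-60}{\ell_n}\cdot\frac{nx}{d+x}<R_\Gamma(x)\le\frac{nx}{\ell_2+x}+1 .
\]
\item[(b)] If $\Gamma$ is vertex-transitive, then
\[
\frac{D(x)}{4000}<R_\Gamma(x)\le2D(x).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} The one in (a) follows from Theorem~\ref{main}. For (b) put $B=L+xI$. By vertex-transitivity, every diagonal entry of $B^{-1}$ equals $D(x)/(nx)$. Given $M$ with $h\le x$, take $Z=\diag(H\one)+xI$. The matrix $\diag(H\one)-H$ is a weighted Laplacian, so (\ref{split}) gives $\sym(\widehat A+Z)\succeq B\succ0$. Thus $A+Z$ is a nonsingular M-matrix.

For a coordinate vector $e_i$ let $y=(\widehat A+Z)^{-1}e_i$. Then $y_i=y^T(\widehat A+Z)y\ge y^TBy$, and therefore
\[
\bigl((A+Z)^{-1}\bigr)_{ii}=y_i\le2y_i-y^TBy\le(B^{-1})_{ii}.
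\]
Since $\tr Z=n(h+x)\le2nx$, Theorem~\ref{trace} gives $R(M)\le2D(x)$.

\emph{The matrices for the lower bounds.} Put $c=x/d\le1$ and choose $t>0$ with $\cosh t=1+c$. For $\sigma\in\{-1,1\}^E$ let $m_{ij}=e^{t\sigma_{ij}}$ on the oriented edges. The symmetric part of $nI-A$ is non-negative with all row sums equal to $n+x$. Hence $\lambda\le n+x$, that is $h\le x$.

Let $K$ be feasible. By Theorem~\ref{plem}(2) there are real numbers $\phi_i$, $i\in U$, such that
\begin{equation}\label{test}
d\sum_{i\in U}u_i^2>2\sum_{ij\in E(U)}u_iu_j\cosh(t\sigma_{ij}+\phi_j-\phi_i)\qquad\text{for all non-zero } u\in\mathbb R^U .
\end{equation}

\emph{Lower bound in (a).} Apply Lemma~\ref{signs} with $\theta=1/4$ to all subsets of $N$. It gives $\sigma$ with $\|\Pi_S\sigma\|^2\le6n\ln2<5n$ for every $S$. Because $\cosh''\ge1$,
\[
2\cosh(t\sigma_{ij}+z)\ge2\cosh t+2z\sigma_{ij}\sinh t+z^2 .
\]
Substitute $z=\phi_j-\phi_i$, sum over $E(U)$ and complete the square. With $u=\one$ in (\ref{test}) and $\sinh^2t=c(2+c)\le3c$, we obtain
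\[
dk>2|E(U)|\cosh t-\|\Pi_U\sigma\|^2\sinh^2t\ge2|E(U)|(1+c)-15nc .
\]
If $\chi$ is the indicator vector of $U$, then $dk-2|E(U)|=\chi^TL\chi\le\ell_nkr/n$. Hence
\[
r>\frac{nc}{1+c}\cdot\frac{d-15n/k}{\ell_n}.
\]
This proves the bound when $k\ge n/4$. When $k<n/4$ it follows from $r>n/2\ge nc/(1+c)$ and $\ell_n\ge d$.

\emph{Lower bound in (b).} Let $\mathcal F$ consist of the sets that omit at most $n/1000$ vertices. The entropy bound for binomial sums gives $\ln|\mathcal F|\le0.008n$. Lemma~\ref{signs} with $\theta=1/10$ provides $\sigma$ with $\|\Pi_S\sigma\|^2\le1.2n\le0.4dn$ for all $S\in\mathcal F$. Each such $S$ has $|E(S)|\ge0.499dn$. Also $c=\cosh t-1\le\frac12t^2\cosh t\le t^2$. Consequently, for every $S\in\mathcal F$ and every $\phi$,
\begin{equation}\label{energy}
\sum_{ij\in E(S)}(t\sigma_{ij}+\phi_j-\phi_i)^2\ge t^2\bigl(|E(S)|-\|\Pi_S\sigma\|^2\bigr)\ge0.099\,nx .
\end{equation}

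Suppose that $K$ is feasible and $r\le D(x)/4000$. For $j\in K$ put $f_j=B^{-1}e_j/(B^{-1})_{jj}$. This vector is non-negative, equals $1$ at $j$, and satisfies $f_j^TBf_j=nx/D(x)$. Let $f=\min(1,\max_{j\in K}f_j)$, taken entrywise. The square of each entry of $f$, and of each difference of two entries, is at most the sum over $j$ of the corresponding squares for $f_j$. Hence
\[
f^TLf+x\|f\|^2\le\frac{rnx}{D(x)}\le\frac{nx}{4000}.
\]
In particular, $f$ exceeds $1/2$ at no more than $n/1000$ vertices. So the set $S$ of the other vertices belongs to $\mathcal F$.

The vector $u=\one-f$ is non-negative, vanishes on $K$, and is at least $1/2$ on $S$. By (\ref{test}), the inequality $2\cosh z\ge2+z^2$ and (\ref{energy}),
\[
\frac{nx}{4000}\ge f^TLf=u^TLu>\sum_{ij\in E(U)}u_iu_j(t\sigma_{ij}+\phi_j-\phi_i)^2\ge\frac{0.099}{4}\,nx ,
\]
which is a contradiction. \qed
\end{proof}

\begin{remark}
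The ratio of the two bounds in (a) tends to $1$ when $d\to\infty$, $\ell_2/d\to1$, $\ell_n/d\to1$ and $nx/d\to\infty$. The conditions on the graph hold, for example, for non-bipartite Ramanujan graphs of growing degree. With $c=x/d$, the inconsistency per comparison, such graphs need the same share $c/(1+c)$ of references as complete ones.
\end{remark}

\begin{remark}
For $1/n\le x\le1$, part (b) and the known Laplacian spectra give the following orders of $R_\Gamma(x)$: $n\sqrt x$ for the circular ladder, $nx\ln(2/x)$ for the two-dimensional square torus, and $nx$ for the three-dimensional cubic torus. The constants in (b) have not been optimised.
\end{remark}

\section{Summary}

When the references may be chosen, inconsistency has a definite price in the arithmetic \emph{HRE} approach. For a complete matrix, $\lfloor n(1-n/\lambda)\rfloor+1$ of them always secure a positive solution, and further references bring its mean deviation from the eigenvector under the explicit bound (\ref{error}). For $n\ge4$ and $\CI\le1/2$ this number is optimal in the worst case to within one. Saaty's index thereby acquires a direct meaning: for large $n$, $\CI/(1+\CI)$ is the share of concepts that may have to be measured before the others can be estimated. For incomplete matrices the same argument works with the algebraic connectivity, and Theorem~\ref{regular} gives matching lower bounds for two classes of regular graphs. The worst-case order for general irregular graphs is not determined here.

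\end{document}
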